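# Certifying a Second Critical Neuron: A Worst-Case Barrier That Randomization Removes

Claude

*Autonomous unpublished manuscript*

## Abstract

About $\log_2 n$ silencing experiments on $n$ neurons suffice to find a circuit that sustains a behavior, together with one neuron that this circuit cannot lose. Here, we determine how far this result of Ramaswamy extends when $r$ such neurons must be named. We assume that the behavioral readout is binary and noiseless, and that no circuit of fewer than $r$ neurons sustains the behavior. Monotonicity is not assumed. It is proved, unconditionally, that deterministic protocols need $(r-1)(n-r)$ experiments in the worst case, which is tight up to an additive logarithm. The second neuron thus already costs linearly many experiments. Randomization removes this barrier: $O(r\log^{12}n)$ experiments suffice for every such readout, with probability at least $0.9$. The saving has a price, since a protocol that reliably returns the same answer on repetition needs $\Omega(\sqrt n)$ experiments for $r=2$.

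---

Optical techniques increasingly allow chosen sets of neurons to be silenced in a behaving animal. Ramaswamy (1) has argued that, for most nervous systems, an animal's lifetime permits only sub-linearly many such experiments in the number of neurons $n$. He showed that several questions about circuit mechanism are computationally hard, and exhibited one that fits this budget. A *quasi-minimal degenerate circuit* is a set of neurons that sustains the behavior, along with one member whose further silencing abolishes it. Binary search finds one in about $\log_2 n$ experiments.

The notion has since been adopted for artificial networks (2, 3). The next stronger notion in use is a *locally minimal* circuit, every member of which is indispensable, and for which the known algorithms take $O(n^2)$ tests (3, 4). Between the two, repeated binary search works if the readout is monotone, so that additional silencing never restores the behavior. This assumption can fail, as it does in recent connectome-constrained simulations (5). To our knowledge, without it, no sub-linear protocol and no super-logarithmic lower bound were known for naming even two indispensable neurons.

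Here, we ask how many experiments each additional neuron costs. As in (1), we fix an individual, a state and a noiseless binary readout. Let $V$ be the population of $n$ neurons under study. A set $S\subseteq V$ is a *degenerate circuit* if the behavior is elicited with $V\setminus S$ silenced. An experiment tests one set, and computation between experiments is free.

**Definition 1 (Critical Neuron).** *A neuron $v\in S$ is critical in $S$ if $S$ is a degenerate circuit and $S\setminus\{v\}$ is not.*

**Definition 2 ($r$-QMDC problem).** *Suppose that $V$ is a degenerate circuit, and that no set of fewer than $r$ neurons is one. Determine a degenerate circuit together with $r$ distinct neurons critical in it.*

The case $r=1$ is the problem solved in (1). We establish three results (Supplementary Text).

1. **Deterministic protocols.** The worst-case number of experiments lies between $(r-1)(n-r)$ and $(r-1)(n-r)+\lceil\log_2(n-r+1)\rceil$.
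2. **Randomized protocols.** $O(r\log^{12}n)$ experiments suffice with probability at least $0.9$. For $r\le n/2$, this is optimal up to the logarithmic factor.
3. **Reproducible protocols.** Suppose that a randomized protocol uses at most $q$ experiments and, on each instance, returns one fixed correct answer with probability at least $2/3$. Then $9q^2\ge (r-1)(n-r)-1$.

The deterministic lower bound also holds for the interneurons of a three-layer threshold network with signed weights. It does so even if the connectome is known and every neuron can be recorded, stimulated and silenced.

The polylogarithmic protocol is an asymptotic result, and its exponent is too large for use in an animal. For $r=2$, we therefore also give a simple protocol that takes at most $51\sqrt n+185$ experiments on average. Consider $10^{11}$ neurons and one experiment per second. One critical neuron takes 37 seconds. Two can take any deterministic protocol over three thousand years, whereas the simple randomized protocol takes at most about six months on average.

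To close, the logarithmic result of (1) cannot be extended deterministically by even one neuron without leaving the sub-linear regime. Randomization is usually introduced into an experiment to guard against bias. Here it decides, in the worst case, whether the experiment can be completed at all.

## References

1. V. Ramaswamy, An algorithmic barrier to neural circuit understanding, *bioRxiv* 639724 (2019).
2. F. Adolfi, M. G. Vilas, T. Wareham, *ICLR* (2025), arXiv:2410.08025.
3. I. Hadad, G. Katz, S. Bassan, *ICLR* (2026), arXiv:2602.16823.
4. A. Zeller, R. Hildebrandt, *IEEE Trans. Softw. Eng.* **28**, 183 (2002).
5. A. Mahdavi, A. Zamanifar, A. Farhadi, O. Kashefi, arXiv:2611.06929 (2026).

---

# Supplementary Text

## Preface

Section 1 explains the difficulty. Section 2 treats deterministic and reproducible protocols, and Section 3 treats randomized ones. Beyond textbook probability and information theory, the only external result used is Huang's theorem, which is stated in Section 2.4.

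## 1 Existence of critical neurons versus naming them

The $r$-QMDC problem always has a solution, since every neuron of a smallest degenerate circuit is critical. If the readout is monotone, a critical neuron stays critical as the circuit shrinks, so $r$ binary searches suffice. Otherwise, the search for a second neuron may undo the criticality of the first.

The closest technique we know is due to Gopalan et al. (6). They showed that a Boolean function with few sensitive coordinates at every point is stable under short random downward walks. In our terms, if random silencing often abolishes the behavior, it tends to pass through a circuit with many critical neurons. This does not identify those neurons, which may be a tiny fraction of the circuit. Sampling for them gives the square-root protocol of Section 3.1. Sections 3.2–3.5 find them however sparse they are.

## 2 Definitions, lower bounds and proofs

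### 2.1 Problem instance

Let $1\le r\le n$. Write $f(S)=1$ if $S$ is a degenerate circuit, and $f(S)=0$ otherwise. Sets of size less than $r$ are *small*. A readout $f$ is *admissible* if $f(V)=1$ and $f$ vanishes on small sets. Protocols must work for every admissible $f$. The *children* of $S$ are the sets $S-v=S\setminus\{v\}$, for $v\in S$. Throughout Section 2,
$$k=(r-1)(n-r+1).$$

If small degenerate circuits might exist, our protocols can be run as though they did not. Then $r$ further experiments either confirm the answer or exhibit a degenerate circuit of size $r-1$.

### 2.2 A closure lemma

For a family $\mathcal Z$ of subsets of $V$, let $\mathrm{cl}(\mathcal Z)$ be the smallest family that includes $\mathcal Z$ and contains a set whenever it contains $r$ of its children.

The next lemma adapts Cook's disjoint-path argument for pebbling pyramids (7), and its use against an adaptive protocol is in the spirit of (8). Unlike in those settings, no graph is fixed in advance, since the protocol may use any $r$ children of any set.

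**Lemma 1.** *If $T\in \mathrm{cl}(\mathcal Z\cup\{S\})\setminus \mathrm{cl}(\mathcal Z)$, then $S\subseteq T$, and at least $(r-1)(|T|-|S|)$ members of $\mathcal Z$ are subsets of $T$ but not of $S$.*

*Proof.* Put $\mathcal K=\mathrm{cl}(\mathcal Z)$ and $\mathcal K'=\mathrm{cl}(\mathcal Z\cup\{S\})$. Every member of $\mathcal K'\setminus\mathcal K$ other than $S$ has $r$ children in $\mathcal K'$, and they cannot all lie in $\mathcal K$. Descending from $T$, we obtain a chain $S=T_0\subset\dots\subset T_h=T$ within $\mathcal K'\setminus\mathcal K$, where $T_i=T_{i-1}\cup\{v_i\}$.

Fix $i\ge1$. Choose a smallest set $X\in\mathcal K'\setminus(\mathcal Z\cup\{S\})$ with $v_i\in X\subseteq T_i$. One exists, since $T_i$ qualifies. The set $X$ has $r$ children in $\mathcal K'$, at least $r-1$ of which contain $v_i$. These differ from $S$, so by minimality they lie in $\mathcal Z$.

Each set obtained for index $i$ contains $v_i$ and no $v_j$ with $j>i$. Hence the sets obtained for different indices are distinct, and none is a subset of $S$. □

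### 2.3 Deterministic protocols

**Theorem 1.** *The least worst-case number of experiments $D(n,r)$ used by a deterministic protocol for $r$-QMDC satisfies*
$$(r-1)(n-r)\le D(n,r)\le (r-1)(n-r)+\lceil\log_2(n-r+1)\rceil .$$

*Proof.* For the upper bound, put $T_n=V$. For $m=n,\dots,r+1$, test $r-1$ children of $T_m$. If one is degenerate, call it $T_{m-1}$. Otherwise, let $T_{m-1}$ be a different child, left untested. Finally, let $T_{r-1}$ be any child of $T_r$.

Since $f(T_n)=1$ and $f(T_{r-1})=0$, binary search finds an $m$ with $f(T_m)=1$ and $f(T_{m-1})=0$ in $\lceil\log_2(n-r+1)\rceil$ experiments. If $m>r$, then $T_{m-1}$ and the $r-1$ tested children give $r$ critical neurons of $T_m$. If $m=r$, all neurons of $T_m$ are critical.

For the lower bound, an adversary maintains families $\mathcal Z$ and $\mathcal Y$, initially $\emptyset$ and $\{V\}$. When $S$ is tested, it checks whether $\mathrm{cl}(\mathcal Z\cup\{S\})$ is disjoint from $\mathcal Y$. If so, it answers 0 and adds $S$ to $\mathcal Z$. Otherwise, it answers 1 and adds $S$ to $\mathcal Y$. Two properties persist:

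- (i) $\mathrm{cl}(\mathcal Z)\cap\mathcal Y=\emptyset$.
- (ii) For each $S\in\mathcal Y$, at least $(r-1)(n-|S|)$ members of $\mathcal Z$ are not subsets of $S$.

An answer 0 clearly preserves both. If the answer is 1, some $T\in\mathcal Y$ lies in $\mathrm{cl}(\mathcal Z\cup\{S\})\setminus\mathrm{cl}(\mathcal Z)$. In particular $S\notin\mathrm{cl}(\mathcal Z)$, which gives (i). Adding the sets from Lemma 1 to those counted by (ii) for $T$ gives (ii) for $S$.

Suppose that a protocol always answers $(S;v_1,\dots,v_r)$ after fewer than $(r-1)(n-r)$ experiments. Append tests of the $r$ sets $S-v_i$, making at most $k$ tests in all. By (ii), a small set can be answered 1 only after $k$ earlier tests, so this never happens. Thus the indicator function of $\mathcal Y$ is always admissible and, by (i), consistent with every answer given.

If the protocol were correct for the final such readout, we would have $S\in\mathcal Y$ and every $S-v_i\in\mathcal Z$. Then $S\in\mathrm{cl}(\mathcal Z)$, contradicting (i). □

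A locally minimal circuit solves $r$-QMDC. Taking $r=\lceil(n+1)/2\rceil$ therefore shows that the quadratic bounds of (3, 4) have the optimal order among deterministic protocols.

We now realize the lower bound in a network. One sensory neuron drives $n$ interneurons, which form $V$. Each interneuron connects to each of $rn$ motor neurons. The motor neurons are threshold units with unknown thresholds and unknown weights in $\{-1,+1\}$. The behavior is elicited if some motor neuron fires. An experiment presents the stimulus once, clamps any neurons on or off, and records which neurons fire.

**Proposition 1.** *On these networks, restricted to those with admissible readout, deterministic protocols for $r$-QMDC need $(r-1)(n-r)$ experiments in the worst case.*

*Proof.* The clamping alone determines the set $X$ of interneurons that fire. Submit $X$ to the adversary above. Let $P_1,P_2,\dots$ be the members of $\mathcal Y$ in order of insertion; there are at most $k+1\le rn$ of them. Give motor neuron $j$ weight $+1$ from $P_j$, weight $-1$ from $V\setminus P_j$, and threshold $|P_j|$. When unclamped, it fires exactly if $X=P_j$. Give unused motor neurons threshold $n+1$.

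A set answered 0 never enters $\mathcal Y$, and a set answered 1 has its index fixed at once. So each recording can be supplied when requested, and it agrees with the final network. That network's readout is the indicator of $\mathcal Y$, and the preceding proof applies. □

For $r=2$, the network has $3n+1$ neurons, so the bound is linear in its total size.

### 2.4 Reproducible protocols

Call a randomized protocol *reproducible* if, for each admissible $f$, some correct answer $a(f)$ is returned with probability at least $2/3$. Such algorithms are also called pseudo-deterministic (9). We follow the route through polynomial degree introduced in (10), and use a pebbling functional as in (11). Lemma 1 supplies the new ingredient.

The *sensitivity* of a Boolean function is the maximum, over inputs, of the number of single-bit flips that change its value. Huang's theorem (12) states that a Boolean function of sensitivity $s$ has real multilinear degree at most $s^2$.

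**Theorem 2.** *A reproducible protocol for $r$-QMDC that uses at most $q$ experiments satisfies $9q^2\ge(r-1)(n-r)-1$.*

*Proof.* Suppose not, so that $9q^2+r+1\le k$. Write $z_S=1-f(S)$. Admissible readouts correspond to arbitrary assignments to the *free* variables $z_S$, those with $r\le|S|<n$. For each possible answer $a=(S;v_1,\dots,v_r)$, let $h_a(z)$ indicate that $a(f)=a$.

The protocol computes $h_a$ with error at most $1/3$. It must therefore test each sensitive variable with probability at least $1/3$. So $h_a$ has sensitivity at most $3q$, and degree at most $9q^2$. Since $a(f)$ is unique and correct,
$$\sum_a h_a=1,\qquad h_a=h_a\cdot(1-z_S)\prod_{i=1}^r z_{S-v_i}. \tag{S1}$$

Call a family *reachable* if it can be obtained from the empty family, through families of at most $k$ members, by three kinds of move: deleting a set, adding a small set, or adding a set $r$ of whose children are present.

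No reachable family has $V$ in its closure. Indeed, only the addition of a small set can enlarge the closure. By Lemma 1, the first move that brought $V$ into the closure would start from at least $k$ members, and so would produce more than $k$.

Define a linear functional $\Lambda$ on multilinear polynomials in the free variables. Its value on $z_{\mathcal P}=\prod_{X\in\mathcal P}z_X$ is 1 if $\mathcal P$ is reachable, and 0 otherwise. Take a monomial $z_{\mathcal P}$ of $h_a$, and let $\mathcal Q$ consist of $\mathcal P$ and those sets $S-v_i$ that are not small. Since $|\mathcal P|+r+1\le k$, the family $\mathcal Q$ is reachable if and only if $\mathcal Q\cup\{S\}$ is.

On the right of (S1), this monomial becomes $z_{\mathcal Q}-z_{\mathcal Q\cup\{S\}}$ if $S\ne V$. If $S=V$, it becomes $z_{\mathcal Q}$, and $\mathcal Q$ is unreachable. In both cases $\Lambda$ vanishes on it. Hence $\Lambda(h_a)=0$ for every $a$, whereas $\Lambda(1)=1$. This contradicts (S1). □

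## 3 Randomized protocols

### 3.1 A square-root protocol for two critical neurons

**Proposition 2.** *There is a randomized protocol for 2-QMDC that is always correct and uses at most $51\sqrt n+185$ experiments in expectation.*

*Proof.* Maintain a degenerate circuit $S$, initially $V$. Once $|S|\le100$, finish by Theorem 1, using at most 105 experiments. Until then, put $\ell=\lceil\sqrt{|S|}/3\rceil$ and repeat the following round.

1. With probability $1/(5\ell)$, *probe*. Remove up to $\ell$ uniformly random neurons from a copy of $S$, one at a time, testing after each. If the first failure occurs in passing from $T$ to $T-v$, test $T-w$ for $4\ell$ independent uniform $w\in T$. Stop if some $w\ne v$ is critical.
2. Test $S$ with $\ell$ uniformly random neurons removed. If this set is degenerate, move to it.

A round costs at most 2 experiments in expectation. Each move lowers $\sqrt{|S|}$ by at least $1/6$. Hence the rounds in which a move has probability above $1/2$ number at most $12\sqrt n$ in expectation.

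In any other round, a probe meets a failure with probability at least $1/2$. As in (6), we take a union bound over its $\ell$ steps. With probability at most $1/4$, the first failure occurs from a set $T$ whose fraction of critical neurons is below $1/(4\ell)$.

Since $|S|>100$, we have $|T|\ge20\ell$. So, with probability at least $1/4$, a failure occurs and the critical neurons other than $v$ form at least a fraction $1/(5\ell)$ of $T$. A probe therefore succeeds with probability at least $(1-e^{-4/5})/4>1/8$, and these rounds number at most $40(\sqrt n/3+1)$ in expectation. Adding the costs gives the bound. □

### 3.2 Random silencing

The rest of this section proves the following.

**Theorem 3.** *For $n\ge2$, there is a randomized protocol for $r$-QMDC that uses $O(r\log^{12}n)$ experiments, never returns a wrong answer, and returns an answer with probability at least $0.9$. Any protocol with success probability at least $1/2$ needs $\log_2\binom nr-1$ experiments in the worst case.*

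We first find a circuit that is vulnerable to light random silencing, and then seek circuits vulnerable to ever lighter silencing. This descent must stop. We show that it stops only where many individual neurons have a measurable average effect. Averaged effects can be detected in groups, and many of the neurons so detected are critical in one common random subcircuit.

We may assume $n\ge16$. Put $\lambda=\ln n$ and
$$p=(c\lambda\ln\lambda)^{-2},\qquad L=\ln\frac2p,\qquad \varepsilon=\frac1{16L},\qquad \delta=12p^{3/2},$$
$$J=\lceil\lambda/\varepsilon\rceil,\qquad \eta=\frac{p^3}{32},\qquad \tau_0=\frac{\eta}{4r}.$$
Since $L\le\ln(2c^2)+4\ln\lambda$, a large enough absolute constant $c$ ensures that $p\le1/4$ and $4\delta J\le p$.

Silence each neuron of $S$ at an independent exponential time of mean 1, and let $S_t$ be the set remaining at time $t$. For $v\in S$, define
$$u_t(S)=\Pr[f(S_t)=0],\qquad d_t(S,v)=u_t(S-v)-u_t(S).$$
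Then $\mathbb E\,u_s(S_t)=u_{s+t}(S)$, and
$$d_t(S,v)=\mathbb E\,[f(S_t)-f(S_t\setminus\{v\})]\le\Pr[v\text{ is critical in }S_t]. \tag{S2}$$

**Definition 3 (Fragility and Boosters).** *The pair $(S,t)$ is $\theta$-fragile if $f(S)=1$ and $u_t(S)\ge\theta$. For any $S$, a neuron $v\in S$ is a booster of $(S,t)$ if $d_t(S,v)\ge p$. We write $b_t(S)$ for the sum of $d_t(S,v)^2$ over boosters.*

The principle that a rare event which is stable under noise must have boosters comes from the theory of sharp thresholds (13, 14). We need a version that gives many single-neuron boosters. It begins with the entropy argument used in (15) to prove Chang's inequality.

**Lemma 2.** *For every $S\subseteq V$ and $0<t\le1$,*
$$\sum_{v\in S}d_t(S,v)^2\le\frac{8L}{t}\,(u_t(S)+p)^2+b_t(S).$$

*Proof.* Put $m=u_t(S)+p$ and $\rho=1-e^{-t}\ge t/2$. Let $\mu$ be the law of $S_t$, and let $\nu$ have density $(1-f+p)/m$ with respect to $\mu$. This density is at most $2/p$, so the relative entropy satisfies $\mathrm{KL}(\nu\|\mu)\le L$.

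Under $\nu$, neuron $v$ is absent with probability $\rho w_v$, where $w_v=1+d_t(S,v)/m$. Since $\mu$ is a product measure, relative entropy is superadditive over coordinates. Thus
$$L\ge\sum_v \mathrm{KL}\big(\mathrm{Ber}(\rho w_v)\,\|\,\mathrm{Ber}(\rho)\big)\ge\rho\sum_v(w_v\ln w_v-w_v+1).$$
The last step applies $x\ln(x/y)\ge x-y$ with $x=1-\rho w_v$ and $y=1-\rho$.

Every summand is nonnegative. If $v$ is not a booster, then $0<w_v\le2$, and Taylor's theorem bounds its summand below by $(w_v-1)^2/4$. So the non-boosters contribute at most $4Lm^2/\rho\le8Lm^2/t$ to $\sum_v d_t(S,v)^2$. □

### 3.3 Fragility passes to a finer scale unless boosters are abundant

**Lemma 3.** *Let $(S,\tau)$ be $\theta$-fragile, with $p\le\theta\le2p$ and $\tau\le1$. Put $\sigma=\varepsilon\tau$. At least one of the following holds.*

- *(a) $(S,\sigma)$ is $\theta$-fragile.*
- *(b) With probability at least $\delta$, the pair $(S_\sigma,\tau-\sigma)$ is $(\theta-2\delta)$-fragile.*
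- *(c) $\int_0^\sigma\mathbb E\,b_{\tau-t}(S_t)\,dt\ge p^2$.*

*Proof.* Assume that (a) and (c) fail. Put
$$X=f(S_\sigma)\,u_{\tau-\sigma}(S_\sigma),\qquad Y=(1-f(S_\sigma))\,u_{\tau-\sigma}(S_\sigma).$$
Then $\mathbb EX+\mathbb EY=u_\tau(S)\ge\theta$, and $\mathbb EY\le u_\sigma(S)<\theta$. It suffices to prove that $\mathbb EX\ge\theta-\delta$. Indeed, since $X\le1$ and $\theta-2\delta>0$, this gives $\Pr[X\ge\theta-2\delta]\ge\delta$, which is (b).

If $u_\tau(S)\ge4p$, then $\mathbb EX\ge4p-\theta\ge\theta$. Otherwise, consider
$$y(t)=\mathbb E\big[(u_{\tau-t}(S_t)+p)^2\big],\qquad\text{for which } y(0)\le25p^2.$$
The silencing process has generator $(\mathcal Gg)(A)=\sum_{v\in A}(g(A-v)-g(A))$, and $\partial_su_s=\mathcal Gu_s$. Also,
$$\big(\mathcal G(g^2)-2g\,\mathcal Gg\big)(A)=\sum_{v\in A}(g(A-v)-g(A))^2 .$$
Apply this with $g=u_{\tau-t}+p$. For $t\le\sigma$ we have $\tau-t\ge\tau/2$, so Lemma 2 gives
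$$y'(t)=\mathbb E\sum_{v\in S_t}d_{\tau-t}(S_t,v)^2\le\frac{16L}{\tau}\,y(t)+\mathbb E\,b_{\tau-t}(S_t).$$
Since $16L\sigma/\tau=1$ and (c) fails, Grönwall's inequality gives $y(\sigma)\le e\,(25p^2+p^2)\le72p^2$. By Cauchy–Schwarz,
$$\mathbb EY\le\sqrt{u_\sigma(S)\,y(\sigma)}\le\sqrt{2p\cdot72p^2}=\delta .$$
Hence $\mathbb EX\ge\theta-\delta$. □

### 3.4 From boosters to critical neurons

**Lemma 4.** *Given $C\subseteq V$ and $0<s\le1/2$, there is a procedure, called a screen, that uses $O(\lambda/p^2)$ experiments and outputs at most one neuron of $C$. It outputs each $v$ with probability $\pi_v\le2s$. If $v$ is a booster of $(C,s)$, then $\pi_v\ge s\,d_s(C,v)^2/8$.*

*Proof.* Put $\rho=1-e^{-s}\in[s/2,s]$. Form $F\subseteq C$ by including each neuron independently with probability $2\rho$, and let $H$ be a uniformly random subset of $F$. Averaged over $F$, the set $C\setminus H$ has the law of $C_s$. For $v\in F$, let $\chi_v=-1$ if $v\in H$ and $\chi_v=1$ otherwise, and define
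$$\Delta_v=2\,\mathbb E\,[f(C\setminus H)\chi_v\mid F].$$
Given $F$, the $\chi_v$ are orthonormal with mean zero, and $f(C\setminus H)$ has variance at most $1/4$. Bessel's inequality gives $\sum_v\Delta_v^2\le1$.

The screen draws $F$ once and tests $C\setminus H$ for $O(\lambda/p^2)$ independent choices of $H$. These shared tests give empirical estimates $\hat\Delta_v$. For every $F$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, all the estimates are within $p/4$.

Put $\alpha_v=(\hat\Delta_v-p/4)_+$. If $\sum_v\alpha_v^2\le1$, output $v$ with probability $\alpha_v^2$. In all remaining cases, output nothing. Clearly $\pi_v\le\Pr[v\in F]\le2s$.

When the estimates are accurate, $(\Delta_v-p/2)_+\le\alpha_v\le|\Delta_v|$, so the condition on the sum holds. Let $v$ be a booster, and write $d=d_s(C,v)\ge p$. By (S2),
$$\mathbb E[\Delta_v\mid v\in F]=\mathbb E\,[f(C_s\cup\{v\})-f(C_s\setminus\{v\})]=\frac{d}{1-\rho}\ge d .$$
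Jensen's inequality now gives
$$\pi_v\ge2\rho\cdot\tfrac12\cdot\mathbb E\big[(\Delta_v-p/2)_+^2\mid v\in F\big]\ge\rho\,(d-p/2)^2\ge sd^2/8. \qquad\square$$

**Lemma 5.** *Given $(S,\tau)$ with $\tau\le\tau_0$, there is a procedure that uses $O(r\lambda L^2p^{-5})$ experiments and never returns a wrong answer. If (c) of Lemma 3 holds, it solves $r$-QMDC with probability at least $0.99$.*

*Proof.* An *attempt of length $N$* proceeds as follows. Draw $t$ uniformly from $[0,\sigma]$, and put $s=\tau-t$. Draw $C=S_t$ and then $T=C_s$, and test $T$. Run $N$ screens on $(C,s)$, independently of one another and of $T$. For each output $v\in T$, test $T-v$. Return an answer if $r$ distinct neurons have been confirmed critical in $T$.

Let $W\in[0,1]$ be the sum of $\pi_v$ over the neurons critical in $T$. By (S2), Lemma 4 and $s\ge\tau/2$,
$$\mathbb E[W\mid t,C]\ge\sum_{v\text{ booster}}p\,\pi_v\ge\frac{p\tau}{16}\,b_s(C).$$
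By (c), $\mathbb E\,b_s(C)\ge p^2/\sigma\ge p^2/\tau$. Hence $\mathbb EW\ge p^3/16=2\eta$.

We divide the effort among dyadic values of $W$, a device due to Levin (16). With $I=\lceil\log_2(1/\eta)\rceil$,
$$W\le\eta+\sum_{j=0}^{I}2^j\eta\,\mathbf 1[W\ge2^j\eta].$$
So some $j\le I$ has $\Pr[W\ge2^j\eta]\ge2^{-j}/(I+1)$.

Condition on values of $t,C,T$ with $W\ge2^j\eta$. While fewer than $r$ critical neurons have been found, their total output probability is at most $2\tau r\le\eta/2$. Each screen then yields a new critical neuron with probability at least $2^j\eta/2$. By Markov's inequality, length $N_j=\lceil4r/(2^j\eta)\rceil$ suffices with probability at least $1/2$.

For every $j=0,\dots,I$, make $10(I+1)2^j$ independent attempts of length $N_j$. Those for the value of $j$ above all fail with probability at most $e^{-5}<0.01$. There are $O(rI^2/\eta)$ screens in total, and $I=O(L)$. □

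### 3.5 The protocol

*Proof of Theorem 3.* For the lower bound, consider the readouts $f_R(S)=\mathbf 1[R\subseteq S]$ with $|R|=r$. A correct answer names $R$. For fixed random choices, $q$ experiments lead to at most $2^q$ answers. Averaging over $R$ gives $2^q\ge\frac12\binom nr$.

For the upper bound, begin with $S=V$.

**Step 1: find a fragile circuit or one with few neurons.** While $|S|>32/\tau_0$, test $O(\lambda)$ independent copies of $S_{\tau_0}$. If one is degenerate and has size at most $(1-\tau_0/4)|S|$, move to it. If none does, go to Step 3. Once $|S|\le32/\tau_0$, go to Step 2. There are $O(\lambda/\tau_0)$ moves, so this step costs $O(r\lambda^2p^{-3})$ experiments.

The number of neurons removed in a copy is binomial, with mean at least $|S|\tau_0/2\ge16$. By Chebyshev's inequality, the size condition holds with probability at least $3/4$. If $u_{\tau_0}(S)<2p\le1/2$, each copy therefore permits a move with probability at least $1/4$. At most $n$ circuits are visited. With suitable constants, the probability of entering Step 3 when $(S,\tau_0)$ is not $2p$-fragile is at most $0.01$.

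**Step 2: finish a circuit with few neurons.** At size $m=|S|\ge r$, test $O(\lambda m/(m-r+1))$ uniformly random children. If one is degenerate, move to it and repeat. Otherwise, test all the children and stop, returning an answer if $r$ neurons are critical.

If $S$ has fewer than $r$ critical neurons, at least a fraction $(m-r+1)/m$ of its children are degenerate. So, with suitable constants, the probability of ever stopping at such a set is at most $0.01$. Summing over $m$, the cost is $O(\lambda(1/\tau_0+r\lambda))=O(r\lambda^2p^{-3})$.

**Step 3: descend in scale.** Start with $\tau=\tau_0$ and $\theta=2p$. In each stage, put $\sigma=\varepsilon\tau$. The *candidates* are $(S,\sigma)$ and $O(L/\delta)$ independent copies of $(S_\sigma,\tau-\sigma)$. For each candidate $(S',\tau')$, test $S'$ and estimate $u_{\tau'}(S')$ from $O(L/\delta^2)$ experiments.

If some candidate is degenerate and has estimate at least $\theta-3\delta$, replace $(S,\tau)$ by it and lower $\theta$ by $4\delta$. If none does, run the procedure of Lemma 5 on $(S,\tau)$ and stop. Give up after $J$ replacements.

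Since $4\delta J\le p$, we have $J\le p^{-1/2}$, and there are $p^{-O(1)}$ estimates. With suitable constants, each of the following fails with probability at most $0.01$:

- All the estimates are within $\delta$.
- At every stage where (b) of Lemma 3 holds, a $(\theta-2\delta)$-fragile candidate is drawn.

Suppose that both hold, and that the initial pair is $2p$-fragile. Then the current pair is always $\theta$-fragile, with $\theta\ge2p-4\delta J\ge p$.

Each replacement multiplies $\tau$ by at most $1-\varepsilon$. After $J$ replacements we would have $\tau\le\tau_0/n$, and so
$$u_\tau(S)\le\Pr[S_\tau\ne S]\le n\tau\le\tau_0<p,$$
contradicting fragility. Hence some stage accepts no candidate. Either (a) or (b) would have supplied an acceptable one, so (c) holds at that stage. The procedure of Lemma 5 then succeeds with probability at least $0.99$.

The five failure probabilities sum to at most $0.05$, and every returned answer has been confirmed by experiment. The descent costs $O(JL^2\delta^{-3})=O(L^2p^{-5})$ experiments. The total is
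$$O(r\lambda L^2p^{-5})=O\big(r\lambda^{11}(\ln\lambda)^{12}\big)=O(r\log^{12}n). \qquad\square$$

## 4 Conclusion

For arbitrary admissible readouts and $r\le n/2$, each critical neuron after the first costs a deterministic protocol linearly many experiments in the worst case. It costs a randomized protocol only polylogarithmically many. Neither statement depends on a hypothesis such as $\mathcal P\ne\mathcal{NP}$.

Three questions remain. The exponent 12 is unlikely to be optimal, and we do not know whether $O(\log n)$ experiments suffice for $r=2$. For reproducible protocols with $r=2$, our bounds leave a gap between order $\sqrt n$ and order $n$. Finally, the networks of Proposition 1 have large fan-in and allow a neuron's outgoing weights to take both signs. Our lower bounds make no claim about classes of circuits that exclude these features.
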